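# One extra state removes the integrability condition on input-independent gains of reduced-order observers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies observers for systems with a measured state $q$ on a manifold and an unmeasured state $z\in\mathbb R^m$. Reduced-order designs inject $\dot q$. To avoid differentiating the measurement, they require an integrable gain or a filtered copy of $q$. It is shown that one scalar state suffices instead, whatever the dimension of $q$. Every smooth input-independent gain is realized by a smooth time-invariant system of order $m+1$, up to a gain error that is arbitrarily small on average.

If the design that uses $\dot q$ is contracting in a proper metric, and the dynamics of $q$ satisfy a Lipschitz condition in $z$, the resulting observer converges globally. Its rate is arbitrarily close to the ideal one, its overshoot is arbitrarily close to one, and it needs no bound on states or inputs. For a mechanical system on $\mathbb R^n$ with known model and forces and $k$ linear velocity constraints, this gives a global exponential velocity observer of order $n-k+1$, against $3n-2k+1$ for the immersion and invariance design. Gyro bias estimation shows that, for smooth time-invariant observers with such an error bound, neither the extra state nor the overshoot can be removed in general.

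## 1 Introduction

A spacecraft with a biased gyro and a robot without tachometers pose the same estimation problem. A configuration $q$ is measured, and an unknown $z\in\mathbb R^m$ appears in $\dot q$. If $\dot q$ were measured too, one could copy the dynamics of $z$ and inject the difference between $\dot q$ and its prediction. For linear systems a change of variables removes the derivative and gives Luenberger's observer of order $m$ [2].

For nonlinear systems this change of variables exists only if the injection gain is integrable. A partial differential equation of this kind is the main obstacle in immersion and invariance designs [5]. Contraction-based reduced-order designs must likewise search for a change of variables [6]. Integrability fails in basic examples. The natural gain for gyro bias estimation is the one-form that returns the body angular velocity, and this form is not closed.

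Espíndola-López and Tang [1] avoid the difficulty by evaluating that gain at a filtered quaternion. Their globally exponentially convergent observer has three states for the bias and four for the filter, which must be fast relative to the attitude. Observers that estimate the attitude matrix in Euclidean space together with the bias use twelve states [12, 13].

A general filtering remedy is due to Karagiannis, Sassano and Astolfi [7]. They filter the whole output and dominate the filtering error by dynamic scaling, at a cost of $\dim q+1$ extra states. With this method Astolfi, Ortega and Venkatraman [8] solved the global velocity estimation problem for mechanical systems. Their observer has order $3n-2k+1$ for $n$ degrees of freedom and $k$ constraints. The constructive version in [9] also keeps a filtered copy of the configuration. Observers of order $n$ are known for unforced motion under curvature conditions [10], and with a speed bound or a switched gain [11].

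Integrability also appears in the Riemannian theory of Sanfelice and Praly. Their reduced-order observer needs coordinates adapted to the metric [14]. Their semiglobal full-order observer needs a convexity condition that forces the level sets of the output to be totally geodesic. The sufficient condition developed in [15] also makes the distribution orthogonal to these level sets integrable.

This paper determines how much of the filter is needed. It has three contributions.

First, any smooth input-independent gain is realized with a single extra state, up to an error that is arbitrarily small on average (Theorem 3). The result holds on any manifold and along motions of any speed.

Second, under a Lipschitz condition, any such gain that is contracting in a proper metric yields a global exponential observer of order $m+1$ (Theorem 4). The observer tolerates small measurement noise on compact sets (Theorem 5). For a complete Riemannian metric, strong differential detectability gives this order for small initial errors on compact operating sets. With totally geodesic level sets and the Lipschitz condition, convergence is global, whether or not the orthogonal distribution is integrable (Theorem 6).

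Third, the design is applied to gyro bias estimation and to mechanical systems with a known model (Theorems 7 and 8). The first application shows that Theorem 4 is sharp in its order and in allowing an overshoot.

The construction borrows three ideas. The corrugations in Lemma 2 follow the convex integration method of Nash and Gromov [17, 18]. Absorbing a gain error into a scalar state is dynamic scaling [7, 19]. Letting a scalar search through a family of designs goes back to Mårtensson [20]. What is new, to my knowledge, is that one scalar can act as both the scaling factor and the entire output filter.

Section 2 collects the contraction tools and states the problem. Section 3 constructs the one-state realization, and Section 4 derives the observers. Section 5 treats gyro bias and velocity estimation. Section 6 concludes.

## 2 Problem Formulation and Definitions

Throughout, $Q$ is a connected Riemannian manifold without boundary, not necessarily compact. Maps are smooth unless stated otherwise. Time signals are piecewise continuous, and $q(t)$ is piecewise $C^1$. Vector norms are written $|\cdot|$, and $\|\cdot\|$ is the Frobenius norm. The symbol $\mathrm d$ denotes the differential in $q\in Q$ with all other arguments fixed.

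### 2.1 Summary of Contraction Tools

Let $\mathcal M(q,\zeta)$ be a positive definite $m\times m$ matrix. For each $q$ it defines a Riemannian distance $\rho_q$ on $\mathbb R^m$. The metric is called *proper* if
$$\{(q,\zeta):q\in K,\ \rho_q(0,\zeta)\le R\}$$
is relatively compact for every compact $K\subset Q$ and every $R>0$. This holds, for example, if $\mathcal M\ge c(q)I$ with $c$ continuous and positive.

For a proper metric, minimizing geodesics exist, and they stay in a compact set when $q$ and their endpoints do. Hence $\rho_q(z,\zeta)$ is locally Lipschitz in $(q,z,\zeta)$.

Given a curve $q(t)$, a virtual system $\dot\zeta=\bar f(\zeta,t)$ with Jacobian $J=\partial_\zeta\bar f$ is *contracting with rate* $\lambda>0$ wherever
$$\dot{\mathcal M}+J^T\mathcal M+\mathcal MJ\le-2\lambda\mathcal M. \tag{1}$$
Here $\dot{\mathcal M}$ is the derivative along $(\dot q,\bar f)$. The following standard form of partial contraction [3, 4] will be used.

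**Lemma 1 (Perturbed particular solutions):** *Let $\mathcal M$ be proper, and let $\dot z=\bar f(z,t)+\nu$ and $\dot{\hat z}=\bar f(\hat z,t)+\hat\nu$. Put $\rho(t)=\rho_{q(t)}(z(t),\hat z(t))$. At any time at which the signals are continuous and (1) holds along a minimizing geodesic from $z$ to $\hat z$, the upper right derivative satisfies*
$$D^+\rho\le-\lambda\rho+|\nu|_{\mathcal M(q,z)}+|\hat\nu|_{\mathcal M(q,\hat z)}. \tag{2}$$

*Proof.* Carry the geodesic along the virtual system for a time $h$. By (1), the resulting curve has length at most $(1-\lambda h)\rho(t)+o(h)$ in the metric $\mathcal M(q(t+h),\cdot)$. Its endpoints lie within $h|\nu|_{\mathcal M}+o(h)$ of $z(t+h)$ and within $h|\hat\nu|_{\mathcal M}+o(h)$ of $\hat z(t+h)$. The triangle inequality gives (2). ∎

### 2.2 System Dynamics and Measurements

The plant is
$$\dot q=f(q,z,u),\qquad \dot z=a(q,z,u)+\nu,\qquad q\in Q,\quad z\in\mathbb R^m. \tag{3}$$
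The signals $q$ and $u\in\mathbb R^l$ are measured. The disturbance $\nu$ is unknown and may represent, for instance, a drifting bias.

An operating set $\mathcal X\subseteq Q\times\mathbb R^m\times\mathbb R^l$ is fixed, and it may be the whole space. A *motion* is a solution of (3) on an interval $[0,T)$, $T\le\infty$, with $(q,z,u)\in\mathcal X$.

### 2.3 Ideal Observer and Design Objective

An *observer of order $N$* is a smooth time-invariant system
$$\dot\xi=F(\xi,q,u),\qquad \hat z=H(\xi,q), \tag{4}$$
defined for all $(\xi,q,u)\in\mathbb R^N\times Q\times\mathbb R^l$.

A *gain* is a smooth family of linear maps $L(q,\zeta):T_qQ\to\mathbb R^m$, independent of $u$. It defines the *ideal observer*
$$\dot\zeta=\bar f:=a(q,\zeta,u)+L(q,\zeta)\big[\dot q-f(q,\zeta,u)\big]. \tag{5}$$
This is a virtual system that has $\zeta=z$ as a particular solution when $\nu=0$. It is not of the form (4), since it uses $\dot q$. The classical way to remove $\dot q$ is to find coordinates $\zeta=H(\xi,q)$, $\xi\in\mathbb R^m$, with
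$$\mathrm dH=L(q,H). \tag{6}$$
The objective is to keep the convergence of (5) when (6) has no solution, using as few states as possible.

## 3 One-State Realization of the Ideal Observer

The design rests on an approximate substitute for (6) that can always be solved. It involves only one scalar function $\sigma$. For a map $g(q,\eta)$ on $Q\times\mathbb R^m$, write $[g]=|g|+\|\partial_\eta g\|$.

**Lemma 2 (Approximation of a gain):** *Let $L$ be a gain and let $\kappa:Q\times\mathbb R^m\to(0,\infty)$ be continuous. There are smooth maps $\psi,\chi:Q\times\mathbb R^m\to\mathbb R^m$ and $\sigma:Q\times\mathbb R^m\to\mathbb R$ such that, at every $(q,\eta)$,*
$$\|\mathrm d\psi+\chi\,\mathrm d\sigma-L\|\le\kappa,\qquad [\psi],\ [\chi],\ [\sigma]\le\kappa. \tag{7}$$

*Proof.* The gain is first split into elementary terms. These are then added one at a time, and finally the errors are summed.

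A locally finite partition of unity and local coordinates on $Q$ give a decomposition
$$L=\sum_{j\ge1}\ell_j(q,\eta)\,\mathrm dg_j(q).$$
Here each $g_j:Q\to\mathbb R$ is smooth, and each $\ell_j$ is $\mathbb R^m$-valued with compact support. Choose compactly supported functions $c_j(q,\eta)$ equal to $1$ near $\operatorname{supp}\ell_j$, so that the supports of the $c_j$ are locally finite.

Start from $\psi=\chi=0$ and $\sigma=0$. At stage $j$, drop the index, take constants $\alpha,\Omega>0$, and set
$$\begin{aligned}
s&=\frac{\alpha}{\Omega}\,c\sin(\Omega g), &\qquad \sigma^+&=\sigma+s,\\
\chi^+&=\chi+\frac2\alpha\,\ell\cos(\Omega g), &\psi^+&=\psi-s\chi-\frac1{2\Omega}\,\ell\sin(2\Omega g).
\end{aligned} \tag{8}$$
On $\operatorname{supp}\ell$ one has $\mathrm ds=\alpha\cos(\Omega g)\,\mathrm dg$. In $\mathrm d\psi^++\chi^+\mathrm d\sigma^+$ the two terms $\chi\,\mathrm ds$ cancel. The identity $2\cos^2x-\cos2x=1$ then gives
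$$\mathrm d\psi^++\chi^+\mathrm d\sigma^+=\mathrm d\psi+\chi\,\mathrm d\sigma+\ell\,\mathrm dg+\mathcal E,$$
where
$$\mathcal E=\frac2\alpha\cos(\Omega g)\,\ell\,\mathrm d\sigma-s\,\mathrm d\chi-\frac{\sin(2\Omega g)}{2\Omega}\,\mathrm d\ell. \tag{9}$$

The error $\mathcal E$ and all increments in (8) are supported in the compact set $\operatorname{supp}c$. Since $g$ does not depend on $\eta$, differentiation in $\eta$ produces no factor $\Omega$. Therefore:

- The first term of (9) and $[\chi^+-\chi]$ are $O(1/\alpha)$, uniformly in $\Omega$.
- For fixed $\alpha$, the other terms of (9), $[s]$ and $[\psi^+-\psi]$ are $O(1/\Omega)$.

Choose $\alpha$, and then $\Omega$, so large that $\|\mathcal E\|$, $[s]$, $[\chi^+-\chi]$ and $[\psi^+-\psi]$ are everywhere at most $2^{-j}\kappa$.

Every point has a neighborhood that is affected by only finitely many stages. The construction therefore defines smooth maps, and summing over $j$ gives (7). ∎

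Now fix a gain $L$, a smooth weight $W(q,\zeta)>0$ and a number $\epsilon>0$. Choose a continuous $\kappa$ with $0<\kappa\le1/5$ such that
$$W(q,\zeta)\big(\kappa(q,\eta)+\|L(q,\eta)-L(q,\zeta)\|\big)\le\frac\epsilon2\qquad\text{whenever }|\zeta-\eta|\le\kappa(q,\eta). \tag{10}$$
Near each $(q,\eta)$, every sufficiently small constant satisfies (10), so a partition of unity provides such a $\kappa$. Let $\psi,\chi,\sigma$ be given by Lemma 2.

The proposed observer has the state $(\eta,r)\in\mathbb R^m\times\mathbb R$. Its output is
$$\hat z=\eta+\phi(q,\eta,r),\qquad \phi=\psi\cos\theta+\chi\sin\theta,\qquad\theta=\sigma(q,\eta)-r. \tag{11}$$
Define
$$\Delta=\mathrm d\phi-L(q,\hat z),\qquad \mathcal D=W(q,\hat z)^2\|\Delta\|^2+\epsilon^2(1-\cos\theta). \tag{12}$$
Both are known smooth functions of $(q,\eta,r)$. With $G=I+\partial_\eta\phi$ and $\phi_r=\partial_r\phi$, the observer dynamics are
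$$\dot r=\frac{\pi}{2\epsilon^2}(1+r^2)(\mathcal D-\epsilon^2), \tag{13}$$
$$\dot\eta=G^{-1}\big[a(q,\hat z,u)-\mathrm d\phi\,f(q,\hat z,u)-\phi_r\dot r\big], \tag{14}$$
where $\dot r$ in (14) stands for the right side of (13).

**Theorem 3 (One-state realization):** *Equations (11)–(14) define an observer of order $m+1$. For every curve $q(t)$, input $u(t)$ and initial state, the following hold on the interval of existence.*

*(i) The output satisfies*
$$\dot{\hat z}=a(q,\hat z,u)+\big[L(q,\hat z)+\Delta\big]\big[\dot q-f(q,\hat z,u)\big]. \tag{15}$$

*(ii) The gain error satisfies*
$$W(q,\hat z)\|\Delta\|\le\epsilon+\frac\epsilon\pi\frac{d}{dt}\arctan r. \tag{16}$$
*In particular, $\int_{t_1}^{t_2}W\|\Delta\|\,dt\le\epsilon(1+t_2-t_1)$ for $t_1\le t_2$.*

*(iii) If $(q,\dot q,u,\hat z)$ remains in a compact set, then $(\eta,r)$ is bounded.*

*Proof.* The proof has three steps: the observer is shown to be well defined and is put in the form (15), the gain error is estimated, and $r$ is confined between two barriers.

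*Step 1.* From (11),
$$\phi_r=\psi\sin\theta-\chi\cos\theta,\qquad \partial_\eta\phi=\cos\theta\,\partial_\eta\psi+\sin\theta\,\partial_\eta\chi-\phi_r\,\partial_\eta\sigma.$$
By (7) and $\kappa\le1/5$,
$$|\phi|,\ |\phi_r|\le\frac25,\qquad\|\partial_\eta\phi\|\le\frac25+\frac2{25}<\frac12.$$
Thus $G$ is everywhere invertible, and $G^{-1}$ has operator norm at most $2$. The observer is smooth, globally defined and free of $\dot q$. Differentiating (11) gives
$$\dot{\hat z}=G\dot\eta+\phi_r\dot r+\mathrm d\phi\,\dot q.$$
Substituting (14) and (12) yields (15).

*Step 2.* By (12) and (13),
$$W\|\Delta\|\le\sqrt{\mathcal D}\le\epsilon+\frac{\mathcal D-\epsilon^2}{2\epsilon}=\epsilon+\frac\epsilon\pi\,\frac{\dot r}{1+r^2}.$$
This is (16). The integral bound follows because the range of $\arctan$ has length $\pi$.

*Step 3.* If $\theta$ is an even multiple of $\pi$, then $\hat z=\eta+\psi$ and $\mathrm d\phi=\mathrm d\psi+\chi\,\mathrm d\sigma$. By (7) and (10), $\mathcal D\le\epsilon^2/4$, and hence $\dot r\le-(1+r^2)$. If $\theta$ is an odd multiple of $\pi$, then $\mathcal D\ge2\epsilon^2$, and hence $\dot r\ge1+r^2$.

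By (14), $\dot\theta=\beta-\gamma\dot r$, where
$$\beta=\mathrm d\sigma\,\dot q+\partial_\eta\sigma\,G^{-1}\big[a(q,\hat z,u)-\mathrm d\phi\,f(q,\hat z,u)\big],\qquad \gamma=1+\partial_\eta\sigma\,G^{-1}\phi_r\ge\frac{21}{25}.$$
Under the hypothesis of (iii), $\eta=\hat z-\phi$ is bounded. Since $\beta$ is periodic in $r$, it is bounded independently of $r$. Moreover $|r|\ge|\theta|-1/5$. For every sufficiently large integer $j$, it follows that
$$\dot\theta\ge1\ \text{ at }\theta=-2j\pi,\qquad \dot\theta\le-1\ \text{ at }\theta=(2j+1)\pi.$$
Take $j$ so large that $\theta(0)$ lies between these two values. Then $\theta$ stays between them, and $r=\sigma-\theta$ is bounded. ∎

*Remark (The extra state).* The gain $\mathrm d\phi$ is accurate when $r$ is close to $\sigma$ modulo $2\pi$. In this sense $r$ filters the single signal $\sigma$. When the gain is inaccurate, (13) increases $r$, and (16) charges the error to that increase. If $q$ moves too fast to be followed, $r$ slips to other sheets $\sigma+2j\pi$. The factor $1+r^2$ makes distant sheets fast enough to stop it, so no speed bound has to be known.

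Since $\|\partial_\eta\phi\|<1/2$, the map $\eta\mapsto\hat z$ is a diffeomorphism of $\mathbb R^m$. Any initial estimate can therefore be assigned.

## 4 Reduced-Order Observer Design

In (15) the gain error multiplies the prediction error, so it does not disturb an exact estimate. To control its effect on an inexact one, assume that there is a continuous function $w(q,\zeta)$ such that
$$|f(q,z,u)-f(q,\zeta,u)|\le w(q,\zeta)\,\rho_q(z,\zeta)\qquad\text{for all }(q,z,u)\in\mathcal X,\ \zeta\in\mathbb R^m. \tag{17}$$
This Lipschitz condition holds whenever $\mathcal X$ is compact, because $\rho_q(z,\zeta)$ dominates a positive multiple of $|z-\zeta|$ on compact sets. It also holds on the whole space if $f=f_0(q,u)+B(q)z$ and $\mathcal M\ge c(q)I$.

**Theorem 4 (Global exponential convergence):** *Let $\mathcal M$ be proper and let (17) hold. Suppose that, for some gain $L$, the ideal observer (5) satisfies (1) for all $\zeta\in\mathbb R^m$ along every motion. Then for every $\epsilon\in(0,\lambda)$ there is an observer of order $m+1$ with the following properties.*

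*From every initial state its solution exists as long as the motion does, and the error $\rho=\rho_q(z,\hat z)$ satisfies*
$$\rho(t)\le e^{\epsilon}\left[e^{-(\lambda-\epsilon)t}\rho(0)+\int_0^te^{-(\lambda-\epsilon)(t-s)}|\nu(s)|_{\mathcal M}\,ds\right]. \tag{18}$$
*Its state is bounded if $(q,z,u)$ remains in a compact set and $\nu$ is bounded.*

*Proof.* Use (11)–(14) with a smooth weight $W>w\|\mathcal M\|^{1/2}$. By (15), $\hat z$ solves the virtual system (5) with the perturbation
$$\hat\nu=\Delta\big[f(q,z,u)-f(q,\hat z,u)\big].$$
By (17), $|\hat\nu|_{\mathcal M}\le W\|\Delta\|\rho$. Lemma 1 and (16) give
$$D^+\rho\le\Big(-\lambda+\epsilon+\frac\epsilon\pi\frac d{dt}\arctan r\Big)\rho+|\nu|_{\mathcal M}.$$
Let $V=\rho\exp(-\frac\epsilon\pi\arctan r)$. Then
$$e^{-\epsilon/2}\rho\le V\le e^{\epsilon/2}\rho,\qquad D^+V\le-(\lambda-\epsilon)V+e^{\epsilon/2}|\nu|_{\mathcal M}. \tag{19}$$
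Integration gives (18) on the interval of existence.

On each compact time interval of the motion, (18) and properness bound $\hat z$. Theorem 3(iii) then bounds $(\eta,r)$, which excludes finite escape. The same argument on the whole time interval proves the last claim. ∎

*Remark (Closed-loop use).* The constants in (18) do not depend on the motion. The bound therefore remains valid when $u$ is computed from $\hat z$, without first proving that the closed loop is bounded.

**Theorem 5 (Measurement noise):** *In Theorem 4, let $\nu=0$, and restrict the motions and the initial observer states to compact sets. There are $\delta_0,C_0>0$ with the following property. If the observer is fed piecewise continuous signals within distance $\delta\le\delta_0$ of $(q,u)$, then its state is bounded and its error satisfies*
$$\rho(t)\le e^\epsilon e^{-(\lambda-\epsilon)t}\rho(0)+C_0\delta.$$

*Proof.* Evaluate $\hat z$, $\theta$ and $V$ at the true $q$. Choose $V_0$ larger than all initial values of $V$. Then choose $j$ as in Step 3 of Theorem 3, so that the region
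$$V\le V_0,\qquad-2j\pi\le\theta\le(2j+1)\pi$$
contains all initial states and the barrier inequalities hold on it. This region is bounded, and $V$ and $\theta$ are Lipschitz on it.

There the noise changes $(\dot\eta,\dot r)$ by $O(\delta)$. Hence $\dot\theta$ changes by $O(\delta)$, and
$$D^+V\le-(\lambda-\epsilon)V+O(\delta).$$
For small $\delta$ the inequalities on all three faces of the region remain strict, so the region is invariant. Integrate the last inequality. The estimate computed from the noisy measurement differs from $\hat z$ by $O(\delta)$, which gives the claim. ∎

The gain can also be obtained from a metric $P$ on the full state space $Q\times\mathbb R^m$. The level sets of the output are the fibers $\{q\}\times\mathbb R^m$. Write $\mathcal F_u=(f,a)$ for the plant vector field, and $\mathcal L$ for the Lie derivative. In the form needed here, *strong differential detectability* [14, 15] is the condition
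$$(\mathcal L_{\mathcal F_u}P)(v,v)\le-2\lambda P(v,v)\qquad\text{for all }v\text{ tangent to the fiber}. \tag{20}$$

**Theorem 6 (Observers for differentially detectable systems):** *Let $P$ be complete, let $\rho_q$ be the induced distance within a fiber, and let $\epsilon\in(0,\lambda)$.*

*(a) Suppose that $\mathcal X$ is compact, $\nu=0$, and (20) holds on $\mathcal X$. Then there are $\rho_0>0$ and an observer of order $m+1$ that satisfies (18), with bounded state, along every motion and from every initial state with $\rho(0)<\rho_0$.*

*(b) Suppose that (20) holds on all of $Q\times\mathbb R^m$ for the inputs occurring in $\mathcal X$, that the fibers are totally geodesic, and that (17) holds. Then the global conclusions of Theorem 4 hold.*

*Proof.* The metric first determines a gain. The contraction rate of the ideal observer is then computed, and the two cases are treated last.

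Write $P$ in blocks and set
$$\mathcal M=P_{zz},\qquad L=-P_{zz}^{-1}P_{zq}.$$
Every vector of the form $(e,Le)$ is then $P$-orthogonal to the fiber. Distances within fibers dominate $P$-distances, so $\mathcal M$ is proper by the Hopf–Rinow theorem.

Fix a time. Along the fiber over $q$, the ideal observer gives the vector field
$$(\dot q,\bar f)=\mathcal F_u+Y,\qquad Y=(e,Le),\qquad e=\dot q-f(q,\zeta,u).$$
For $v$ tangent to the fiber, $(\mathcal L_ZP)(v,v)=2P(\nabla_vZ,v)$ depends only on the values of $Z$ along that fiber. The component $\dot q$ is independent of $\zeta$, so the coordinate formula for the Lie derivative gives the first equality below. The second holds because $Y$ is normal to the fiber:
$$\begin{aligned}
v^T(\dot{\mathcal M}+J^T\mathcal M+\mathcal MJ)v&=(\mathcal L_{\mathcal F_u+Y}P)(v,v)\\
&=(\mathcal L_{\mathcal F_u}P)(v,v)-2P\big(Y,\mathrm{II}(v,v)\big).
\end{aligned} \tag{21}$$
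Here $\mathrm{II}$ is the second fundamental form of the fiber.

In case (b), $\mathrm{II}=0$. Thus (1) holds for all $\zeta$, and Theorem 4 applies.

In case (a), $Y=0$ at $\zeta=z$, so (1) holds there. By compactness there is $\rho_1>0$ such that (1) holds with rate $\lambda-\epsilon/2$ whenever $(q,z,u)\in\mathcal X$ and $\rho_q(z,\zeta)\le\rho_1$. Condition (17) holds by compactness as well. Repeat the proof of Theorem 4 with $\epsilon/2$ in place of $\epsilon$. It yields (18) as long as $\rho\le\rho_1$. If $\rho(0)<\rho_0:=e^{-\epsilon}\rho_1$, then (18) prevents $\rho$ from reaching $\rho_1$. ∎

*Remark (Relation to full-order observers).* Condition (20) is necessary in the following sense, by the argument of [16]. Let the plant have no input, and let $\mathcal X$ be compact and forward invariant. Suppose that a smooth full-order observer, whose correction vanishes at zero output error, has a uniformly locally exponentially stable error.

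Let $\Phi_t$ be the transition matrix of its linearization along a plant trajectory. For large $T$, the form $P(v,v)=\int_0^T|\Phi_tv|^2dt$ has derivative $|\Phi_Tv|^2-|v|^2\le-|v|^2/2$ along that linearization. The correction contributes nothing when $v$ is tangent to a fiber. After $P$ is extended from a neighborhood of $\mathcal X$ to a complete metric, (20) holds on $\mathcal X$ with some positive rate. By part (a), such a full-order observer can always be replaced, for small initial errors, by one of order $m+1$.

Part (b) does not require the distribution orthogonal to the fibers to be integrable. Unlike [15], it assumes the product coordinates $(q,z)$ and condition (17), and it allows the overshoot $e^\epsilon$.

## 5 Gyro Bias and Velocity Estimation

Let $Q$ be a Lie group of dimension $m\ge1$, with a left-invariant frame $X(q):\mathbb R^m\to T_qQ$ taken to be orthonormal. If a sensor reports the body velocity plus a bias $b$, and $u$ is its reading, then
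$$\dot q=X(q)(u-b),\qquad\dot b=\nu. \tag{22}$$
For a spacecraft, $m=3$, $u$ is the gyro output, and $Q$ is either $SO(3)$ or the unit quaternions, where $X(q)\omega=\frac12q\otimes(0,\omega)$. Write $\tilde b=\hat b-b$.

**Theorem 7 (Bias observer and sharpness):** *For all $\lambda,\epsilon>0$, system (22) has an observer of order $m+1$ such that, for every input, bias and initial state,*
$$|\tilde b(t)|\le e^\epsilon\left[e^{-\lambda t}|\tilde b(0)|+\int_0^te^{-\lambda(t-s)}|\nu(s)|\,ds\right]. \tag{23}$$
*Conversely, let $Q$ be compact. Suppose that an observer of order $N$ satisfies*
$$|\tilde b(t)|\le Ce^{-\lambda t}|\tilde b(0)|,\qquad t\ge0, \tag{24}$$
*for all constant inputs, constant biases and initial states. Then $N\ge m+1$ and $C>1$.*

*Proof.* Existence is proved first, then the bound on the overshoot, and finally the bound on the order.

Take $L=-(\lambda+\epsilon)X^{-1}$. The ideal observer has Jacobian $-(\lambda+\epsilon)I$, and (17) holds with $\mathcal M=I$ and $w=1$. Theorem 4 gives (23).

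Now let (4) satisfy (24). For any $(\xi,q,u)$, the choice $b=H(\xi,q)$ gives zero error for all time. Differentiating at $t=0$ yields
$$\partial_\xi H\,F+\mathrm dH\,X(u-H)=0.$$
For an arbitrary constant $b$, this identity gives
$$\dot{\tilde b}=A(\xi,q)\tilde b,\qquad A=\mathrm dH\,X. \tag{25}$$
Fix $\xi_0$, and let $q_0$ maximize the first component of $H(\xi_0,\cdot)$ on $Q$. The first row of $A_0=A(\xi_0,q_0)$ is zero. Starting from $(\xi_0,q_0)$ with $\tilde b$ along the first axis gives $\frac d{dt}|\tilde b|=0$ at $t=0$. Hence $C>1$.

Choose $T$ with $Ce^{-\lambda T}\le1/2$, and put $b_0=H(\xi_0,q_0)$. Keep the plant at $q_0$ by taking $u=b$. Let $\Xi(b)$ be the observer state reached at time $T$ from $\xi_0$. It is smooth in $b$, and (24) gives
$$|H(\Xi(b),q_0)-b|\le\tfrac12|b-b_0|.$$
The derivative of $b\mapsto H(\Xi(b),q_0)$ at $b_0$ is therefore invertible. Hence $\partial_\xi H(\Xi(b_0),q_0)$ is onto, and $N\ge m$.

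Suppose $N=m$. Then $\Xi(b_0)$ is an isolated solution of $H(\cdot,q_0)=b_0$. For $b=b_0$ the whole observer trajectory satisfies this equation, so the trajectory is constant. Letting $b\to b_0$ from each direction in (24) and (25) shows that $e^{TA_0}$ has operator norm at most $1/2$. This is impossible because $A_0$ is singular. ∎

*Remark (The spacecraft case).* The four filter states of [1] are replaced by one. No bound on the angular velocity or on the bias is needed, and (23) covers a drifting bias. With $Q=SO(3)$ the observer does not depend on the sign of the measured quaternion. Taking $Q$ to be a torus shows that the order in Theorem 4 is sharp for every $m$.

Consider next a mechanical system on $Q$, and give $Q$ its kinetic energy metric. Linear constraints restrict $\dot q$ to a distribution $E\subseteq TQ$ of constant rank. If $\Pi$ is the orthogonal projection onto $E$, the Lagrange–d'Alembert equations are
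$$\dot q\in E_q,\qquad\Pi\nabla_{\dot q}\dot q=\Pi\tau. \tag{26}$$
The metric, the constraints and the force $\tau(t)$, which includes potential forces, are assumed known.

Suppose that $m$ vector fields span $E$ at every point. They define a surjection $B_0(q):\mathbb R^m\to E_q$. Put $B=(B_0B_0^*)^{-1/2}B_0$, where $^*$ denotes the adjoint, and regard $B$ as a map into $T_qQ$. Then $BB^*=\Pi$, and the unknown $z=B^*\dot q$ satisfies $\dot q=Bz$.

**Theorem 8 (Velocity observer):** *For all $\lambda,\epsilon>0$, system (26) has an observer of order $m+1$ such that, along every solution and from every initial observer state,*
$$|B\hat z(t)-\dot q(t)|\le|\hat z(t)-z(t)|\le e^\epsilon e^{-\lambda t}|\hat z(0)-z(0)|.$$
*Its state is bounded whenever $(q,\dot q,\tau)$ remains in a compact set.*

*Proof.* The plant is first put in the form (3), and a contracting ideal observer is then exhibited.

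Split $Q\times\mathbb R^m=\operatorname{im}B^*\oplus\ker B$. On the first summand use the connection $\Pi\nabla$, transported by the isometry $B^*|_E$. On the second use the projection of the trivial connection. Their sum preserves the Euclidean metric. It therefore has the form $\mathrm d+\Gamma$, where $\Gamma[v]$ is skew-symmetric and linear in $v\in T_qQ$.

With $u=B^*\tau$, equation (26) becomes $\dot z=u-\Gamma[\dot q]z$. Put $\lambda'=\lambda+\epsilon$. Since $(I-B^*B)z=0$, every solution is a motion of (3) with
$$f=Bz,\qquad a=u-\Gamma[Bz]z-\lambda'(I-B^*B)z.$$

Choose the gain $L(q,\zeta)v=\lambda'B^*v-\Gamma[v]\zeta$. The quadratic terms in (5) cancel, leaving
$$\dot\zeta=u+\lambda'B^*\dot q-\big(\lambda'I+\Gamma[\dot q]\big)\zeta.$$
This satisfies (1) with $\mathcal M=I$ and rate $\lambda'$. Since $B$ has operator norm at most one, (17) holds with $w=1$. Theorem 4 completes the proof. ∎

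*Remark (Order of the velocity observer).* If $E$ has a global frame, one can take $m=\operatorname{rank}E$. This is always possible on $Q=\mathbb R^n$, so $k$ constraints give order $n-k+1$, compared with $3n-2k+1$ in [8]. A serial manipulator with $n$ revolute or prismatic joints has an observer of order $n+1$. No uniform bound on the inertia matrix, its derivatives or the speed is used.

## 6 Conclusions

One scalar state can replace both the integrability condition and the output filter in reduced-order observers with input-independent gains. When the ideal observer is contracting in a proper metric and the Lipschitz condition (17) holds, its global convergence is retained with an arbitrarily small loss. Gyro bias estimation shows that, for smooth time-invariant observers with this type of error bound, the extra state and some overshoot are unavoidable in general.

The main drawback is quantitative. The corrugation frequencies in Lemma 2 may be very large, and (13) becomes stiff for large $|r|$. The admissible noise level in Theorem 5 may therefore be small, and no numerical performance is claimed. Gains that depend on the input, and the trade-off between observer order and noise sensitivity, are left for further work.
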